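# A Short Proof of the Hit Competitiveness of NMRU

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahlen and Reineke proved that an NMRU cache of associativity $k\ge 2l$ achieves, up to an additive constant, at least a fraction $1-1/\lceil k/(2l)\rceil$ of the hits of an initially empty LRU cache of associativity $l$. We give a short counting proof of this theorem, including its additive constant. The proof yields the better fraction $(k-l)/(k-1)$ for all $k\ge l\ge 2$. This fraction is optimal when $l\ge3$ and $l-1$ divides $k-1$.

**Index Terms:** cache analysis, relative competitiveness, NMRU, LRU

## I. Introduction

Verifying a real-time system requires bounds on the execution times of its programs, and hence on their cache behavior. Precise analyses exist for *least-recently-used* (LRU) replacement. Many processors, however, implement *first-in, first-out* (FIFO) or *not most-recently-used* (NMRU). Relative competitiveness [2] closes this gap by converting guarantees for one policy into guarantees for another.

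Kahlen and Reineke [1] analyzed the competitiveness of FIFO and NMRU relative to LRU. Their hardest result, and the subject of this paper, is the hit competitiveness of NMRU [1, Theorem 8]. The only proof we know of is theirs. It distinguishes three types of hits and two classes of blocks, and cuts two consecutive phases of the execution into four segments. It then derives two lower bounds on the number of hits and balances them in a min–max argument.

Two changes remove most of this work:

1. We assign each access to the phase of the *previous* access to the same block. The advantage of LRU is then bounded by one number per phase.
2. We count the cache lines that remain untouched until a block is evicted. This gives a single linear inequality, which only has to be summed.

Our contributions are the following:

- We give a self-contained proof of [1, Theorem 8], with better constants and for all $k\ge l\ge2$.
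- We show that both new constants are optimal if $l\ge3$ and $l-1$ divides $k-1$.
- We derive the known miss competitiveness of NMRU from the same accounting.

## II. Preliminaries: Caches and Competitiveness

### A. Replacement Policies

Cache sets operate independently, so we consider a single set. We identify each access with its position in the access sequence $\sigma$ and use interval notation for stretches of $\sigma$.

$\mathrm{LRU}(l)$ holds the $l$ most recently used blocks. If it starts empty, it satisfies:

**(L)** An access hits if and only if its block was accessed before and at most $l-1$ distinct blocks were accessed since that block's previous access.

$\mathrm{NMRU}(k)$, for $k\ge2$, has lines $0,\dots,k-1$, ordered from left to right. Each line has a use bit and is *marked* if this bit is set. In every state, some line is unmarked. Every access *touches* one line. A hit touches the line that holds the block. A miss touches the leftmost unmarked line and replaces its content. The touched line becomes marked. If all lines are now marked, then all other lines are unmarked, and we call the access a *flip*.

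Let $t_1<t_2<\cdots$ be the flips. *Phase* $i\ge1$ starts with $t_i$ and ends just before $t_{i+1}$, or at the end of $\sigma$. Phase $0$ consists of the accesses before the first flip. A *repeat* is an access to a block that was already accessed in the same phase. The rules give two facts:

**(N1)** An accessed block stays in its line, which stays marked, for the rest of the phase. Hence repeats hit, and the next flip neither accesses nor evicts the block.

**(N2)** During a phase $i\ge1$, the marked lines are exactly those touched so far in that phase. Hence $[t_i,t_{i+1}]$ contains exactly $k$ distinct blocks.

### B. Hit and Miss Competitiveness

Let $H_P$ and $M_P$ be the numbers of hits and misses of policy $P$ on $\sigma$.

**Definition 1** (Competitiveness [1], [2]). Policy $P$ is *$(r,c)$-hit-competitive* relative to $Q$ if $H_P\ge rH_Q-c$, and *$(r,c)$-miss-competitive* if $M_P\le rM_Q+c$. The inequality must hold for every $\sigma$ and every starting state of $P$, with $Q$ starting empty. *Block-hit* and *block-miss* competitiveness require the same inequalities for the hits and misses of each individual block.

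We abbreviate $\mathrm{NMRU}(k)$ and $\mathrm{LRU}(l)$ by the subscripts $N$ and $L$.

## III. Hit Competitiveness of NMRU

**Theorem 1** (Hit Competitiveness: $\mathrm{NMRU}(k)$ vs $\mathrm{LRU}(l)$). *Let $k\ge l\ge2$ and $r=\frac{k-l}{k-1}$. Then $\mathrm{NMRU}(k)$ is $(r,\,r(l-2))$-hit-competitive relative to $\mathrm{LRU}(l)$.*

We first isolate the one way in which LRU can get ahead, and then pay for it with hits of NMRU.

Let $s_0<\dots<s_{a-1}$, with $a\ge1$, be the accesses to a block $b$ in phase $i$. Let $s_a$ be the next access to $b$, if there is one. We call $b$ *critical* in phase $i$ if $s_a$ exists, NMRU misses on $s_a$, and LRU hits on all of $s_1,\dots,s_a$. Let $n_i$ be the number of critical blocks of phase $i$, and let $h_i$ be the number of NMRU hits in phase $i$.

**Lemma 1** (Advantage of LRU). *We have $H_L-H_N\le\sum_i n_i$, and $n_i\le l-2$ for all $i\ge0$.*

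*Proof.* For each block and phase, group the accesses $s_1,\dots,s_a$, omitting $s_a$ if it does not exist. These groups partition all accesses except the very first one to each block, on which LRU misses. NMRU hits on the repeats $s_1,\dots,s_{a-1}$. So LRU has more hits on a group only if the block is critical, and then it has exactly one more.

Now let $n_i>0$, and let $v$ be the first NMRU miss after $t_{i+1}$. By (N1), the block accessed at $t_{i+1}$ is not critical, and it is cached together with all critical blocks until $v$. Thus $v$ accesses yet another block, and $v<s_a$ for every critical block. Choose the critical block whose access $s_{a-1}$ is earliest. Its gap $(s_{a-1},s_a)$ contains the other $n_i-1$ critical blocks and the two blocks accessed at $t_{i+1}$ and $v$. By (L), $n_i+1\le l-1$. ∎

**Lemma 2** (Paying with Hits). *For all $i\ge1$, we have $(k-l)\,n_i\le(l-1)\,h_i$.*

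*Proof.* Let $f$ be the number of NMRU hits in phase $i$ that are not repeats. Fix a critical block $b$, let $j$ be the line touched by $s_0$, and let $e$ be the next access that evicts $b$. By (N1), $s_0<t_{i+1}<e<s_a$. Call a line *idle* if it is not touched in $(s_0,e]$. We claim that at most $f+1$ lines are idle.

An idle line is unmarked by the flip $t_{i+1}$ and is still unmarked when $e$ chooses line $j$. So it lies to the right of $j$. It is marked just before that flip, so by (N2) it was touched in phase $i$, necessarily before $s_0$. Suppose its first touch in the phase is not $t_i$. At that touch, line $j$ is unmarked, since otherwise it would keep a block other than $b$ for the rest of the phase. A miss would therefore have chosen line $j$ or a line to its left. So the touch is one of the $f$ hits, which proves the claim.

Just after $e$, the lines that are not idle hold at least $k-1-f$ distinct blocks. All of them differ from $b$ and were accessed in $(s_0,s_a)$. By (L), each of the $a$ gaps between $s_0,\dots,s_a$ contains at most $l-1$ distinct blocks. Hence $k-1-f\le a(l-1)$, that is,
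$$k-l\;\le\;f+(l-1)(a-1).$$
Here $a-1$ is the number of repeats of $b$, and the phase has $h_i-f$ repeats in total. Summing over the critical blocks and using $n_i\le l-1$ gives
$$(k-l)\,n_i\;\le\;n_if+(l-1)(h_i-f)\;\le\;(l-1)\,h_i.\qquad∎$$

*Proof of Theorem 1.* By the two lemmas,
$$(k-l)\bigl(H_L-H_N-(l-2)\bigr)\;\le\;(k-l)\sum_{i\ge1}n_i\;\le\;(l-1)H_N .$$
Thus $(k-1)H_N\ge(k-l)\bigl(H_L-(l-2)\bigr)$. ∎

**Corollary 1** (Kahlen and Reineke [1, Theorem 8]). *Let $l\ge1$, $k\ge2l$ and $r'=1-1/\lceil\frac{k}{2l}\rceil$. Then $\mathrm{NMRU}(k)$ is $(r',\,r'(l-1))$-hit-competitive relative to $\mathrm{LRU}(l)$.*

*Proof.* Every hit of $\mathrm{LRU}(1)$ is a hit of NMRU, so let $l\ge2$. Since
$$\Bigl\lceil\frac{k}{2l}\Bigr\rceil\le\frac{k}{2l}+1\le\frac kl\le\frac{k-1}{l-1},$$
we have $0\le r'\le r$. The bound $H_N\ge r'(H_L-(l-1))$ follows from Theorem 1 if $H_L\ge l-1$, and it is trivial otherwise. ∎

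Lemma 2 builds on the proof in [1], which uses the same phases and also pays with hits of the earlier phase. Both sources of hits, repeats and early accesses to the right of a block, are identified there. In [1] they give two separate bounds, of which the larger is used. Counting idle lines lets us add them instead.

## IV. Optimality and Miss Competitiveness

The results of this section are not needed for Theorem 1 or Corollary 1.

### A. Optimality

**Theorem 2** (Limits of Hit Competitiveness). *Let $k\ge l\ge3$ and $q=\lceil\frac{k-1}{l-1}\rceil$. If $\mathrm{NMRU}(k)$ is $(r,c)$-hit-competitive relative to $\mathrm{LRU}(l)$, then $r\le1-1/q$ and $c\ge r(l-2)$. In particular, both constants of Theorem 1 are optimal if $l-1$ divides $k-1$.*

*Proof.* Start with only line $k-1$ marked, as is the case after $k$ misses from the empty state. With distinct fresh blocks, consider the round
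$$\langle b,\;x_1,\dots,x_{k-1},\;b,\;y_1,\dots,y_{k-3}\rangle .$$
Block $b$ enters line $0$, the access to $x_{k-2}$ is a flip, and $x_{k-1}$ evicts $b$. So all $2k-2$ accesses miss, and at the end only line $k-1$ is marked again.

Split $x_1,\dots,x_{k-1}$ into $q$ runs of length at most $l-1$, the last of length exactly $l-1\ge2$. Insert an access to $b$ between consecutive runs. The inserted accesses precede the flip, so they hit and leave the NMRU state unchanged. The round now has $q-1$ NMRU hits and $q$ LRU hits. Repeating it arbitrarily often with fresh blocks shows $r\le1-1/q$.

For the second bound, mark lines $l-1,\dots,k-2$ of the state above by hits, and take the result as the starting state. With fresh blocks, access
$$\langle x_1,\dots,x_{l-2},\;y,\;z,\;x_1,\dots,x_{l-2}\rangle.$$
The access to $y$ is a flip, $z$ evicts $x_1$, and reloading $x_m$ evicts $x_{m+1}$ for $m<l-2$. Hence $H_N=0$ and $H_L=l-2$. ∎

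Table I compares the ratios for some common associativities.

**Table I.** Hit-competitive ratios of $\mathrm{NMRU}(k)$ relative to $\mathrm{LRU}(l)$.

| $(k,l)$ | [1, Theorem 8] | Theorem 1 | Upper bound (Theorem 2) |
|---|---|---|---|
| $(4,3)$ | not covered | $1/3$ | $1/2$ |
| $(8,3)$ | $1/2$ | $5/7$ | $3/4$ |
| $(8,4)$ | $0$ | $4/7$ | $2/3$ |
| $(16,4)$ | $1/2$ | $4/5$ | $4/5$ |

### B. Miss Competitiveness

Critical blocks can also be paid for with later LRU misses. This replaces the other long proof of [1].

**Theorem 3** (Miss Competitiveness [1, Theorem 6]). *If $k\ge l\ge2$, then $\mathrm{NMRU}(k)$ is $(\frac{k-1}{k-l+1},\,l-2)$-miss-competitive relative to $\mathrm{LRU}(l)$.*

*Proof.* Suppose that $n_i>0$ and that $t_{i+2}$ exists. We show that LRU misses at least $k-l+1$ times in $(t_{i+1},t_{i+2}]$.

Take $v$ as in the proof of Lemma 1. The interval $[t_{i+1},v]$ lies in a gap of a critical block, so it contains at most $l-1$ distinct blocks. Hence $v<t_{i+2}$, and LRU holds all these blocks after $v$. At least $k-l$ of the $k$ blocks of $[t_{i+1},t_{i+2}]$ are then absent from LRU, and they miss in $(v,t_{i+2}]$.

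LRU also misses on $v$. Consider the stretch from the start of phase $i$ to just before $v$. NMRU still holds all its blocks, so it does not contain the block of $v$. It is either a prefix of $\sigma$ or contains $k\ge l$ distinct blocks, so (L) gives the miss.

The intervals $(t_{i+1},t_{i+2}]$ are disjoint, and $t_{i+2}$ exists for all but at most one $i$ with $n_i>0$. By Lemma 1,
$$M_N-M_L=H_L-H_N\le(l-2)\Bigl(\frac{M_L}{k-l+1}+1\Bigr).\qquad∎$$

The remaining FIFO and NMRU results of [1] already have short proofs. We record condensed versions in the appendix.

## V. Related Work

Sleator and Tarjan [5] initiated the competitive analysis of paging, and phase partitions are standard for marking algorithms [6]. Reineke and Grund [2] introduced hit and miss competitiveness between two online policies.

Guan et al. gave quantitative analyses of NMRU [3] and FIFO [4], which Kahlen and Reineke [1] recast as block competitiveness. Counting at most $l-1$ blocks per gap is the key step of the FIFO bounds in [4] and [1, Theorem 3]. Lemma 2 shows that the same step applies to NMRU with $k-1-f$ in place of $k$.

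## VI. Conclusions

The hit competitiveness of NMRU follows from counting idle lines. For $k\ge l\ge2$, the resulting constants can be substituted into the hit-competitiveness constraints of the execution-time analysis in [1]. We have not measured their effect on benchmarks. When $l\ge3$ and $l-1$ does not divide $k-1$, a rounding gap remains between Theorems 1 and 2.

## Appendix: The Remaining Competitiveness Results

These results complete the summary table of [1]. Apart from item 4, the arguments are those of [1] and [3]–[5]. All statements are relative to $\mathrm{LRU}(l)$ with $k\ge l$. $\mathrm{FIFO}(k)$ evicts a block at the $k$-th miss after loading it, so any $k+1$ or fewer consecutive misses concern distinct blocks.

1. *For $l\ge2$, $\mathrm{FIFO}(k)$ is not block-miss-competitive.* Alternate $b$ with fresh blocks. LRU misses on $b$ once, and FIFO does so unboundedly often.

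2. *$\mathrm{FIFO}(k)$ is $(\frac{k}{k-l+1},0)$-miss-competitive.* Cut $\sigma$ directly after FIFO misses so that the first piece has at most $k$ misses and every other piece exactly $k$. On the first piece, LRU misses at least as often as FIFO. Every other piece contains $k$ distinct blocks different from the block accessed just before it. At the start of the piece, LRU holds at most $l-1$ of them.

3. *For $l\ge2$, $\mathrm{FIFO}(k)$ is $(1-1/\lceil\frac{k}{l-1}\rceil,0)$-block-hit- and hit-competitive.* Cut the accesses to $b$ after each FIFO miss on $b$. LRU is ahead on a piece of $a$ accesses only if it has $a$ hits and FIFO has $a-1$. Such a piece is not the first, so it follows one FIFO miss on $b$ and ends in another. Its $a$ gaps contain at least $k$ distinct blocks, whence $a\ge\lceil\frac{k}{l-1}\rceil$. Sum over the pieces, and then over the blocks.

4. *For $l=2$, $\mathrm{NMRU}(k)$ is $(1,0)$-competitive in all four senses.* By Lemma 1, no block is critical, and its grouping argument applies to each block separately.

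5. *For $l\ge3$, $\mathrm{NMRU}(k)$ is $(l,0)$-block-miss-competitive.* Suppose an access to $b$ hits in LRU but misses in NMRU after an eviction from line $j$. The preceding gap contains a flip before the eviction, and by (N2) and (L) no second flip. After the eviction, lines $0,\dots,j$ are marked and hold blocks accessed in the gap. So $j\le l-2$, and $b$ is reloaded to the right of $j$. Each LRU miss on $b$ is thus followed by at most $l-1$ such accesses before the next LRU miss on $b$. Counting the LRU miss itself gives the factor $l$.

6. *For $l\ge3$, $\mathrm{NMRU}(k)$ is not $(r,c)$-block-hit-competitive for any $r>0$.* Access fresh blocks until the cache is full, $b$ is absent, and only line $k-1$ is marked. Mark lines $2,\dots,k-2$ by hits, and access $\langle b,y,z,b\rangle$ with fresh $y$ and $z$. The access to $y$ is a flip and $z$ evicts $b$. So NMRU misses on $b$ twice, while LRU hits on it at least once. This can be repeated indefinitely.
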